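\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title[Dimension Monotonicity in Asymptotic Freeness]{Dimension Monotonicity
in Asymptotic Freeness: Independent Eigenvalues and Four-Convex Statistics in
the Unitary Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

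\begin{document}

\begin{abstract}
Let $H_N$ be a sum of $k$ independent $N\times N$ Hermitian matrices with Haar
unitary eigenvectors and i.i.d.\ eigenvalues, drawn from compactly supported
laws $\mu_1,\ldots,\mu_k$.  The mean spectral law of $H_N$ is the classical
convolution when $N=1$ and tends to the free convolution as $N\to\infty$.  We
prove that
\[
 C_f(N)=N^{-1}\E[\Tr f(H_N)]
\]
is nonincreasing in $N\ge1$ for every $f\in C^4$ with $f^{(4)}\ge0$.  No other
$C^4$ function has this property for all laws.  The distance to the limit equals
\[
 \frac{f^{(4)}(\zeta)}{6(N+1)}\sum_{i<j}\Var(\mu_i)\Var(\mu_j)
\]
at some intermediate point $\zeta$.  For two summands and $f^{(4)}\ge0$ it is
completely monotone in $N$.  For the product of two such matrices, with laws
supported in $(0,\infty)$, monotonicity and complete monotonicity hold under
the condition $(x^3f'')''\ge0$.  The proofs rest on a dimension recurrence
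valid for the corners of every bounded unitarily invariant matrix, from which
the Laguerre moment recurrence also follows, and on an exact formula for the
effect of deleting one eigenvalue from each summand.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model and the monotonicity question}
Fix $k\ge2$ and probability measures $\mu_1,\ldots,\mu_k$ supported in compact
intervals $J_1,\ldots,J_k$.  Put $J=J_1+\cdots+J_k$ and
\begin{equation}\label{eq:model}
 A_{j,N}=U_j\diag(a_{j,1},\ldots,a_{j,N})U_j^*,
 \qquad H_N=A_{1,N}+\cdots+A_{k,N}.
\end{equation}
Here $a_{j,i}$ has law $\mu_j$, the matrix $U_j$ is Haar distributed on $U(N)$,
and all these variables are independent.  We write $\tr$ for the trace divided
by the size of the matrix, and set
\[
 C_f(N):=\E[\tr f(H_N)],\qquad
 \Gamma_{N,f}:=C_f(N)-C_f(N+1).
\]
The two ends of this sequence are the two basic notions of independence.  In
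dimension one the rotations disappear, while in large dimension Voiculescu's
asymptotic freeness theorem applies \cite{Voiculescu},
\cite[Chapter~4]{MingoSpeicher}.  Thus, for continuous $f$,
\begin{equation}\label{eq:limit}
 \begin{aligned}
 C_f(1)&=\int f\dd(\mu_1*\cdots*\mu_k),\\
 C_f(N)&\longrightarrow m_f:=\int f\dd(\mu_1\boxplus\cdots\boxplus\mu_k).
 \end{aligned}
\end{equation}
We ask whether each additional dimension moves the mean spectral law further
from the classical convolution and closer to the free one.

\subsection{Earlier comparisons and the main result}
Dimension monotonicity has been studied most closely for Laguerre ensembles.
Bandeira, Kennedy and Singer conjectured it for the average singular value of
a Gaussian matrix \cite[Conjecture~8]{BKS}.  Hutn\'ik proved the complex and
real cases \cite{HutnikI,HutnikII}.  For the square Laguerre unitary ensemble
(LUE), the decrement of the normalized moment of order $s>0$ has the sign of
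$(s-1)(s-2)$ \cite{HutnikI,BaslingkerDan}, and sharp bounds at $s=1/2$ are due
to Abreu and Patil \cite{AbreuPatil}.  These unitary results use the moment
recurrence of Cunden, Mezzadri, O'Connell and Simm \cite{CundenEtAl}, which
comes from the theory of hypergeometric orthogonal polynomials.

For general laws, Hein\"avaara proved that
$\int f\dd(\mu_1\boxplus\mu_2)\le\int f\dd(\mu_1*\mu_2)$ whenever
$f^{(4)}\ge0$, and that this condition is necessary \cite{Heinavaara}.  We call
such functions \emph{four-convex}.  Kumar and Meka obtained a
finite-dimensional inequality, valid for each fixed rotation, whose Haar
average gives $C_f(N)\le C_f(1)$ for two summands
\cite[Corollary~14]{KumarMeka}.  The class of test functions used below is
thus due to Hein\"avaara.  Both results are comparisons with the commutative
end $N=1$.  They do not compare a dimension $N\ge2$ with the next one or with
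the limit.

We order the whole sequence.  For any number of summands in \eqref{eq:model}
and every four-convex $f\in C^4(J)$, Theorem~\ref{thm:main} gives
\[
 C_f(1)\ge C_f(2)\ge C_f(3)\ge\cdots\ge m_f .
\]
More precisely, $\Gamma_{N,f}$ is the integral of $f^{(4)}$ against a positive
measure of total mass
\begin{equation}\label{eq:V}
 \frac{V}{6(N+1)(N+2)},\qquad
 V:=\sum_{i<j}\Var(\mu_i)\Var(\mu_j).
\end{equation}
In particular, if $J\subset(0,\infty)$ and $V>0$, the decrement of the moment
of order $s$ has the sign of $s(s-1)(s-2)(s-3)$.  This sign diagram does not
depend on $N$, on $k$, or on the laws.

The theorem follows from an inequality that also applies to deterministic
spectra.  Delete one uniformly chosen eigenvalue from each summand, and rotate
the remaining ones independently in dimension $N-1$.  Then the mean of every
normalized four-convex statistic of the sum can only increase
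(Theorem~\ref{thm:deletion}).

\subsection{A recurrence for invariant ensembles}
The Laguerre recurrence turns out to be an instance of an identity that needs
only unitary invariance.  Let $M$ be a bounded Hermitian random matrix of size
$N$ with a unitarily invariant law.  Denote its upper left $n\times n$ corner
by $M_n$, and let
\[
 v_n(M):=(M_{1,n+1},\ldots,M_{n,n+1})^{\mathsf T}
\]
be the column bordering that corner.  With $Q_f(n)=\E[\Tr f(M_n)]$ and
$Q_f(0)=0$, we prove for $f\in C^2$ and $1\le n<N$ that
\begin{equation}\label{eq:recurrence}
 Q_f(n+1)-2Q_f(n)+Q_f(n-1)
 =\frac1n\,\E\bigl[v_n(M)^*f''(M_n)\,v_n(M)\bigr].
\end{equation}
When $M$ is an inverse LUE matrix and $f(x)=x^{-s}$, the right-hand side is a
multiple of $Q_f(n)$, and one recovers the recurrence of \cite{CundenEtAl}.  In
general the recurrence is not closed.  Its source is nevertheless nonnegative
for convex $f$, and this is the property that we use.

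\subsection{Higher differences and products}
For two summands and four-convex $f$, all higher differences have a sign as
well: $C_f(N)-m_f$ is the moment sequence of a positive measure on $[0,1]$
(Theorem~\ref{thm:complete}).

If $k=2$ and $J_1,J_2\subset(0,\infty)$, there is a multiplicative counterpart.
The mean spectral law of $A_{1,N}^{1/2}A_{2,N}A_{1,N}^{1/2}$ converges
monotonically to $\mu_1\boxtimes\mu_2$ on the $C^4$ functions with
$(x^3f'')''\ge0$ (Theorem~\ref{thm:product}).  In particular, the average
singular value of $A_{2,N}^{1/2}A_{1,N}^{1/2}$ increases strictly with $N$
unless one of the two laws is a point mass.

\subsection{Proof strategy and organization}
As in \cite{HutnikI}, the aim is to write the decrement as a source whose sign
is visible.  We collect the mean spectra of all corners of a matrix in one
generating polynomial.  This polynomial is multiplicative under independent
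sums, and deleting an eigenvalue acts on it as a first-order differential
operator.  By the Leibniz rule, deleting before and after adding two matrices
differ by a product of two derivatives.  Each derivative is a source of the
type appearing in \eqref{eq:recurrence}, and each contributes two derivatives
of $f$.

The hook expansion behind the generating polynomial is classical.  It underlies
the cycle-counting formulas of Zagier and Stanley \cite{Zagier,Stanley}, and it
is used for sums of unitary orbits by Lacroix and Zuber \cite{LacroixZuber}.
Deriving monotonicity from a leave-one-out inequality follows the pattern of
the entropy theorem of Artstein, Ball, Barthe and Naor \cite{ABBN}.

Section~\ref{sec:recurrence} constructs the polynomial and proves
\eqref{eq:recurrence}.  Section~\ref{sec:deletion} derives the deletion
formula.  Section~\ref{sec:monotone} applies it to the model \eqref{eq:model},
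and Section~\ref{sec:product} treats products.

\section{The corner polynomial and the recurrence}\label{sec:recurrence}

An \emph{invariant matrix} will mean a bounded Hermitian random matrix whose
law is unchanged by unitary conjugation.  Corners and independent sums of
invariant matrices are invariant.

\subsection{The corner polynomial}
We use standard facts about symmetric functions \cite[Chapter~I]{Macdonald}.
Let $\Lambda=\R[[p_1,p_2,\ldots]]$ be the ring of symmetric functions,
completed with respect to the degree, where $p_d$ is the $d$th power sum.
Restriction maps $\Lambda$ onto the ring $\Lambda_n$ of symmetric formal power
series in $n$ variables.  Its kernel consists of the series in the Schur
functions $s_\lambda$ with more than $n$ rows.

Write $(r|l)$ for the hook partition $(r+1,1^l)$.  For a matrix $A$ with
eigenvalues $a_i$,
\begin{align}
 \Tr A^d&=\sum_{r+l+1=d}(-1)^ls_{(r|l)}(A),\qquad d\ge1,\label{eq:hook-trace}\\
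 \prod_i\frac{1-ya_i}{1-xa_i}
 &=1+(x-y)\sum_{r,l\ge0}s_{(r|l)}(A)\,x^r(-y)^l.\label{eq:hook-series}
\end{align}
Let $t$ and $u$ be formal variables, and put
\[
 \xi=\frac{t}{1-u},\qquad \eta=\frac{tu}{1-u}.
\]
Then
\begin{equation}\label{eq:xi-eta}
 \xi-\eta=t,\qquad (1-u)\partial_u\xi=(1-u)\partial_u\eta=\xi.
\end{equation}
Define a ring homomorphism $\Theta:\Lambda\to\R[[u,t]]$ by
$\Theta(p_d)=\xi^d-\eta^d$.  By the Cauchy identity and
\eqref{eq:hook-series}, it annihilates $s_\lambda$ for every nonempty
$\lambda$ that is not a hook, and
\[
 \Theta(s_{(r|l)})=t\,\xi^r(-\eta)^l.
\]
This is divisible by $u^l$.  Hence $\Theta$ induces homomorphisms
\[
 \Theta_n:\Lambda_n\longrightarrow\R[[u,t]]/(u^n),
\]
and setting the last variable to zero corresponds to reduction modulo
$u^{n-1}$.

For an invariant matrix $M$ of size $N$, the function
\[
 L_M(x_1,\ldots,x_N):=\E\exp\Bigl(\sum_{i=1}^Nx_iM_{ii}\Bigr)
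\]
is entire and symmetric.  The \emph{corner polynomial} of $M$ is
\[
 P_M:=\Theta_N(L_M).
\]
We regard it as a polynomial of degree less than $N$ in $u$, with coefficients
in $\R[[t]]$.  A prime on $P_M$ denotes $\partial_u$, and $[u^n]$ extracts the
coefficient of $u^n$.

\begin{lemma}[Sums and corners]\label{lem:basic}
If $M$ and $R$ are independent invariant matrices of size $N$, then
\begin{equation}\label{eq:multiplicative}
 P_{M+R}\equiv P_MP_R\pmod{u^N}.
\end{equation}
For $1\le n\le N$, we have $P_{M_n}\equiv P_M\pmod{u^n}$ and
\begin{equation}\label{eq:trace}
 \E[\Tr\e^{tM_n}]=[u^{n-1}]\frac{P_M}{(1-u)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The two congruences follow from $L_{M+R}=L_ML_R$ and
$L_{M_n}(x)=L_M(x,0,\ldots,0)$.  It therefore suffices to prove
\eqref{eq:trace} for $n=N$.

Let $(N)_\lambda=\prod_{(i,j)\in\lambda}(N+j-i)$.  The character expansion of
the Harish-Chandra--Itzykson--Zuber integral \cite{ItzyksonZuber},
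\cite[(37)]{LacroixZuber} states that
\[
 \int_{U(N)}\e^{\Tr(XUAU^*)}\dd U
 =\sum_{\lambda}\frac{s_\lambda(A)s_\lambda(X)}{(N)_\lambda},
\]
where $\lambda$ runs over partitions with at most $N$ rows.  Since
$(N)_{(r|l)}=(N+r)!/(N-l-1)!$, we obtain
\begin{equation}\label{eq:P-hook}
 \begin{aligned}
 P_M&\equiv1+t\sum_{r\ge0}\sum_{l=0}^{N-1}b_{r,l}\,\xi^r(-\eta)^l\pmod{u^N},\\
 b_{r,l}&:=\frac{(N-l-1)!}{(N+r)!}\,\E[s_{(r|l)}(M)].
 \end{aligned}
\end{equation}
With $d=r+l+1$,
\begin{align*}
 [u^{N-1}]\frac{t\,\xi^r(-\eta)^l}{(1-u)^2}
 &=(-1)^lt^d\,[u^{N-1-l}](1-u)^{-d-1}\\
 &=(-1)^l\frac{t^d}{d!}\,\frac{(N+r)!}{(N-l-1)!}.
\end{align*}
The constant term in \eqref{eq:P-hook} contributes $N$.  By
\eqref{eq:hook-trace}, the hooks of size $d$ contribute $t^d\,\E[\Tr M^d]/d!$.
\end{proof}

\subsection{The derivative of the corner polynomial}
Let $M$ be invariant of size $N\ge2$, and let $R$ be an independent invariant
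matrix of size $N-1$.  For $1\le n<N$ define a positive measure
$\sigma_n^{M,R}$ on $\R$ by
\begin{equation}\label{eq:sigma}
 \int g\dd\sigma_n^{M,R}:=\E\bigl[v_n(M)^*g(M_n+R_n)\,v_n(M)\bigr].
\end{equation}
We abbreviate $\sigma_n^{M,0}$ to $\sigma_n^M$.  If the spectra of $M$ and $R$
lie in compact intervals $I$ and $I'$, then $\sigma_n^{M,R}$ is supported in
$I+I'$.

To find its mass, let $a_1,\ldots,a_N$ be the eigenvalues of $M$, let $\bar a$
be their average, and put
\[
 \mathsf v(M):=\frac1{N-1}\,\E\sum_{i=1}^N(a_i-\bar a)^2.
\]
For Haar $U$, the expectation of
$U_{1i}\overline{U_{2i}}\,\overline{U_{1j}}U_{2j}$ is $1/(N(N+1))$ if $i=j$ and
$-1/(N(N^2-1))$ otherwise.  It follows that $\E|M_{12}|^2=\mathsf v(M)/(N+1)$,
and so
\begin{equation}\label{eq:mass}
 \sigma_n^{M,R}(\R)=\frac{n\,\mathsf v(M)}{N+1}.
\end{equation}
Because $\E M_{12}=0$, this also shows that $\mathsf v$ is additive over
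independent invariant matrices.

The next proposition supplies all the positivity in the paper.

\begin{proposition}[Positive derivative]\label{prop:derivative}
With $M$ and $R$ as above and $1\le n<N$,
\begin{equation}\label{eq:derivative}
 [u^{n-1}]\bigl(P_M'P_R\bigr)=t^2\int\e^{tx}\,\sigma_n^{M,R}(\mathrm dx).
\end{equation}
\end{proposition}

\begin{proof}
Write $v=v_n(M)$.  For real $\varepsilon$, the matrix
$M^\varepsilon:=M_n+\varepsilon vv^*$ is invariant of size $n$ and is
independent of $R$.  We compute the derivative of its corner polynomial at
$\varepsilon=0$.  Every Taylor coefficient involved is a polynomial in
$\varepsilon$, so this can be done coefficientwise.

\smallskip\noindent\emph{An identity from invariance.}
Put $Z=\exp(\sum_hx_hM_{hh})$ and fix $i\ne j$.  For anti-Hermitian $K$, the
derivative of $M_{ij}Z$ in the direction $[K,M]$ has mean zero.  This
derivative is complex linear in $K$, so the same holds for $K=e_ie_j^*$.  In
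that direction $M_{ij}$, $M_{ii}$ and $M_{jj}$ have derivatives
$M_{jj}-M_{ii}$, $M_{ji}$ and $-M_{ji}$, and the other diagonal entries are
fixed.  Therefore
\[
 (x_i-x_j)\,\E\bigl[|M_{ij}|^2Z\bigr]=(\partial_i-\partial_j)L_M.
\]
Take $j=n+1$, set $x_{n+1}=\cdots=x_N=0$, and sum over $i\le n$.  The result is
\begin{equation}\label{eq:ward}
 \partial_\varepsilon L_{M^\varepsilon}\big|_{\varepsilon=0}
 =\sum_{i=1}^n(\partial_i-\partial_{n+1})L_M
 \Big|_{x_{n+1}=\cdots=x_N=0}.
\end{equation}

\smallskip\noindent\emph{Passing to the corner polynomial.}
Let $\mathcal D$ be the derivation of $\Lambda$ with $\mathcal Dp_1=0$ and
$\mathcal Dp_d=d\,p_{d-1}$ for $d\ge2$.  Choose $G\in\Lambda$ restricting to
$L_M$.  The right-hand side of \eqref{eq:ward} is the restriction of
$\mathcal DG$ to $n$ variables, because the two operations obey the Leibniz
rule and agree on each $p_d$.  In the same way, \eqref{eq:xi-eta} gives
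\[
 t\,\Theta(\mathcal DG)=(1-u)^2\,\partial_u\Theta(G).
\]
Since $\Theta(G)\equiv P_M\pmod{u^N}$ and $n<N$, we conclude that
\begin{equation}\label{eq:P-epsilon}
 t\,\partial_\varepsilon P_{M^\varepsilon}\big|_{\varepsilon=0}
 \equiv(1-u)^2P_M'\pmod{u^n}.
\end{equation}

\smallskip\noindent\emph{Adding the independent matrix.}
Lemma~\ref{lem:basic}, applied in size $n$, gives
\[
 \E\bigl[\Tr\e^{t(M^\varepsilon+R_n)}\bigr]
 =[u^{n-1}]\frac{P_{M^\varepsilon}P_R}{(1-u)^2}.
\]
At $\varepsilon=0$, the left-hand side has derivative
$t\,\E[v^*\e^{t(M_n+R_n)}v]$.  Multiplying by $t$ and using
\eqref{eq:P-epsilon} proves \eqref{eq:derivative}.
\end{proof}

\subsection{The dimension recurrence}

\begin{theorem}[Corner recurrence]\label{thm:recurrence}
Let $M$ be an invariant matrix of size $N$ with spectrum in a compact interval
$I$.  Then \eqref{eq:recurrence} holds for every $f\in C^2(I)$ and
$1\le n<N$.  In particular, if $f$ is convex, then $Q_f(0),\ldots,Q_f(N)$ is a
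convex sequence.
\end{theorem}

\begin{proof}
For $f(x)=\e^{tx}$, formula \eqref{eq:trace} gives
\[
 [u^{n-1}]P_M'=n\,[u^n]P_M=n\bigl(Q_f(n+1)-2Q_f(n)+Q_f(n-1)\bigr).
\]
Now apply Proposition~\ref{prop:derivative} with $R=0$, for which $P_R=1$.
Comparing powers of $t$ proves the identity for polynomials, and these are
dense in $C^2(I)$.
\end{proof}

\begin{remark}[The Laguerre case]
Let $W$ be positive definite of size $n+1$, with density proportional to
$(\det W)^\lambda\e^{-\Tr W}$, where $\lambda\ge0$.  Write
\[
 W=\begin{pmatrix}S+ww^*/c&w\\ w^*&c\end{pmatrix}.
\]
In the variables $(S,w,c)$ the density is proportional to
$(\det S)^\lambda\e^{-\Tr S}c^\lambda\e^{-c-|w|^2/c}$.  Thus $S$ is an LUE
matrix of size $n$ and the same shape, independent of $(w,c)$.  The variable
$c$ has the gamma law with parameter $n+\lambda+1$, and $\E[ww^*\mid c]=cI$.

For $M=W^{-1}$ we have $M_n=S^{-1}$ and $v_n(M)=-S^{-1}w/c$.  If $f(x)=x^{-s}$
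with $s>0$, then $Q_f(n)$ is the LUE moment $\E[\Tr S^s]$.  Apply
Theorem~\ref{thm:recurrence} conditionally on the eigenvalues of $W$ and
integrate.  The right-hand side of \eqref{eq:recurrence} becomes
\[
 \frac{s(s+1)}{n}\,\E\Bigl[\frac{w^*S^sw}{c^2}\Bigr]
 =\frac{s(s+1)}{n(n+\lambda)}\,Q_f(n).
\]
This is the recurrence of \cite{CundenEtAl} on which \cite{HutnikI} is based.
\end{remark}

\section{The deletion formula}\label{sec:deletion}

\subsection{Deleting one eigenvalue}
Let $M$ be invariant of size $N\ge2$.  Remove one of its $N$ eigenvalues
uniformly at random, place the others on a diagonal, and conjugate by an
independent Haar element of $U(N-1)$.  We denote the resulting invariant matrix
by $M^-$.  Deletion preserves the mean spectral law:
\begin{equation}\label{eq:same-law}
 \E[\tr f(M^-)]=\E[\tr f(M)].
\end{equation}
It does change the mean spectral laws of the corners, in the following way.

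\begin{lemma}[Deletion as a differential operator]\label{lem:delete}
For every invariant matrix $M$ of size $N\ge2$,
\begin{equation}\label{eq:delete}
 P_{M^-}\equiv P_M+\frac{1-u}{N}\,P_M'\pmod{u^{N-1}}.
\end{equation}
\end{lemma}

\begin{proof}
\smallskip\noindent\emph{Deletion in a hook function.}
Let $A=\diag(a_1,\ldots,a_N)$, and let $A^{(i)}$ be $A$ with $a_i$ removed.
Write \eqref{eq:hook-series} as $\Pi=1+(x-y)\Sigma$, and let $\Pi_i,\Sigma_i$
be the corresponding series for $A^{(i)}$.  Then
\[
 \sum_i\Pi_i=\Pi\sum_i\frac{1-xa_i}{1-ya_i}=N\Pi+(x-y)\partial_y\Pi,
\]
so $\sum_i\Sigma_i=(N-1)\Sigma+(x-y)\partial_y\Sigma$.  The coefficient of
$x^r(-y)^l$ in this identity is
\[
 \sum_is_{(r|l)}(A^{(i)})
 =(N-l-1)\,s_{(r|l)}(A)-(l+1)\,s_{(r-1|l+1)}(A),
\]
where the last term is absent for $r=0$.

\smallskip\noindent\emph{Comparing coefficients.}
Let $b^-_{r,l}$ be the coefficients \eqref{eq:P-hook} of $M^-$.  For
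$l\le N-2$, multiply the last identity by $(N-l-2)!/(N\cdot(N+r-1)!)$ and take
expectations.  This gives
\[
 b^-_{r,l}=b_{r,l}+\frac1N\bigl(r\,b_{r,l}-(l+1)\,b_{r-1,l+1}\bigr).
\]
On the other hand, \eqref{eq:xi-eta} gives
\[
 (1-u)\partial_u\bigl(\xi^r(-\eta)^l\bigr)
 =r\,\xi^r(-\eta)^l-l\,\xi^{r+1}(-\eta)^{l-1}.
\]
When \eqref{eq:P-hook} is inserted in \eqref{eq:delete}, the coefficients of
$t\,\xi^r(-\eta)^l$ therefore agree for $l\le N-2$.  The remaining terms are
divisible by $u^{N-1}$.
\end{proof}

\subsection{Deleting before and after addition}
In the sums below, the displayed summands are always taken independent.

\begin{proposition}[Exact deletion formula]\label{prop:exact}
Let $A$ and $B$ be invariant of size $N\ge2$, and let $R$ be invariant of size
$N-1$.  Suppose that their spectra lie in compact intervals with sum $I$.  For
every $f\in C^4(I)$,
\begin{equation}\label{eq:exact}
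\begin{aligned}
 &\E[\tr f(A^-+B^-+R)]-\E[\tr f((A+B)^-+R)]\\
 &\qquad=\frac1{N^2(N-1)}\sum_{n=1}^{N-1}
 \iint f^{(4)}(a+b)\,\sigma_n^A(\mathrm da)\,\sigma_{N-n}^{B,R}(\mathrm db).
\end{aligned}
\end{equation}
The right-hand side is the integral of $f^{(4)}$ against a positive measure on
$I$ of total mass $\mathsf v(A)\mathsf v(B)/(6N(N+1))$.
\end{proposition}

\begin{proof}
By \eqref{eq:multiplicative}, we have
$P_{A+B}'\equiv P_A'P_B+P_AP_B'\pmod{u^{N-1}}$.  Lemma~\ref{lem:delete}
therefore gives
\[
 P_{A^-}P_{B^-}-P_{(A+B)^-}\equiv\frac{(1-u)^2}{N^2}\,P_A'P_B'
 \pmod{u^{N-1}}.
\]
Multiply by $P_R$ and apply Lemma~\ref{lem:basic} in size $N-1$.  For
$f(x)=\e^{tx}$, the left-hand side of \eqref{eq:exact} equals
\[
 \frac{[u^{N-2}](P_A'P_B'P_R)}{N^2(N-1)}
 =\frac1{N^2(N-1)}\sum_{n=1}^{N-1}
 [u^{n-1}]P_A'\cdot[u^{N-n-1}](P_B'P_R).
\]
Proposition~\ref{prop:derivative} evaluates both factors, and each supplies a
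factor $t^2$.  This proves \eqref{eq:exact} for $\e^{tx}$, hence for
polynomials, and by approximation for $f\in C^4(I)$.  The mass follows from
\eqref{eq:mass} and $\sum_{n=1}^{N-1}n(N-n)=N(N^2-1)/6$.
\end{proof}

The additional matrix $R$ allows us to pass from two summands to any number
without raising the order of the derivative.

\begin{theorem}[Deletion inequality]\label{thm:deletion}
Let $A_1,\ldots,A_k$ be independent invariant matrices of size $N\ge2$, with
spectra in compact intervals $J_1,\ldots,J_k$.  There is a positive measure
$\kappa$ on $J=J_1+\cdots+J_k$ such that, for every $f\in C^4(J)$,
\[
 \E[\tr f(A_1^-+\cdots+A_k^-)]-\E[\tr f(A_1+\cdots+A_k)]
 =\int f^{(4)}\dd\kappa,
\]
and
\[
 \kappa(J)=\frac1{6N(N+1)}\sum_{i<j}\mathsf v(A_i)\mathsf v(A_j).
\]
In particular, the difference is nonnegative when $f^{(4)}\ge0$ on $J$.
\end{theorem}

\begin{proof}
In this statement and proof the subscripts label matrices rather than corners.
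Put
\[
 S_j=A_1+\cdots+A_j,\qquad T_j=S_j^-+A_{j+1}^-+\cdots+A_k^-.
\]
By \eqref{eq:same-law}, the difference in the theorem is
$\E[\tr f(T_1)]-\E[\tr f(T_k)]$.  For $2\le j\le k$, apply
Proposition~\ref{prop:exact} with
\[
 A=S_{j-1},\qquad B=A_j,\qquad R=A_{j+1}^-+\cdots+A_k^-.
\]
It expresses $\E[\tr f(T_{j-1})]-\E[\tr f(T_j)]$ as the integral of $f^{(4)}$
against a positive measure on $J$ of mass
$\mathsf v(S_{j-1})\mathsf v(A_j)/(6N(N+1))$.  Sum over $j$ and use the
additivity of $\mathsf v$.
\end{proof}

\section{Monotone convergence to the free convolution}\label{sec:monotone}

\subsection{The decrement and the sign diagram}
We return to the model \eqref{eq:model}, with $V$ as in \eqref{eq:V}.

\begin{theorem}[Dimension monotonicity]\label{thm:main}
Let $k\ge2$, and let $\mu_1,\ldots,\mu_k$ be compactly supported.  For every
$N\ge1$ there is a positive measure $\kappa_N$ on $J$ such that, for all
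$f\in C^4(J)$,
\begin{equation}\label{eq:decrement}
 \Gamma_{N,f}=\int f^{(4)}\dd\kappa_N,\qquad
 \kappa_N(J)=\frac{V}{6(N+1)(N+2)}.
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item If $f^{(4)}\ge0$ on $J$, then $C_f(N)$ is nonincreasing and converges to
$m_f$.  It is strictly decreasing if $f^{(4)}>0$ on $J$ and $V>0$.
\item For every real $f\in C^4(J)$ and every $N\ge1$ there is $\zeta\in J$ with
\[
 C_f(N)-m_f=\frac{V\,f^{(4)}(\zeta)}{6(N+1)}.
\]
\item Fix $N$ and $k$, and let $f\in C^4(\R)$.  If $\Gamma_{N,f}\ge0$ for all
compactly supported $\mu_1,\ldots,\mu_k$, then $f^{(4)}\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Removing a uniformly chosen member of an i.i.d.\ sample of size $N+1$ leaves an
i.i.d.\ sample of size $N$.  Hence $A_{j,N+1}^-$ has the law of $A_{j,N}$.  The
sample variance is unbiased, so $\mathsf v(A_{j,N+1})=\Var(\mu_j)$.
Theorem~\ref{thm:deletion} in size $N+1$ now gives \eqref{eq:decrement}, and
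the first statement follows from \eqref{eq:limit}.

Summing \eqref{eq:decrement} over all dimensions from $N$ onward writes
$C_f(N)-m_f$ as the integral of $f^{(4)}$ against a positive measure on $J$ of
mass $V/(6(N+1))$.  The mean value theorem gives the second statement.

For the third, suppose that $f^{(4)}<0$ on an open interval.  Choose
nondegenerate laws for which $J$ lies in that interval.  Then $V>0$, and
\eqref{eq:decrement} gives $\Gamma_{N,f}<0$.
\end{proof}

\begin{corollary}[Sign diagram for fractional moments]
Suppose that $J\subset(0,\infty)$ and that at least two of the laws are not
point masses.  Then the sequence $N\mapsto\E[\tr H_N^s]$ is
\[
 \begin{cases}
 \text{strictly decreasing},&s<0,\quad 1<s<2,\quad\text{or}\quad s>3,\\
 \text{strictly increasing},&0<s<1\quad\text{or}\quad 2<s<3,\\
 \text{constant},&s\in\{0,1,2,3\}.
 \end{cases}
\]
\end{corollary}

\begin{proof}
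Apply \eqref{eq:decrement} with $f^{(4)}(x)=s(s-1)(s-2)(s-3)x^{s-4}$.
\end{proof}

\begin{remark}[The role of sampling]\label{rem:frozen}
The spectra in Theorem~\ref{thm:main} cannot be replaced by repeated copies of
fixed ones.  Let $N$ be even and $D=\diag(1,-1)\otimes I_{N/2}$.  The fourth
moments of a Haar unitary give
\[
 \E[\tr(D+UDU^*)^4]=6-\frac2{N^2-1},
\]
which increases with $N$.  For deterministic spectra, the valid comparison is
the one in Theorem~\ref{thm:deletion}.
\end{remark}

\subsection{Higher differences for two summands}
For i.i.d.\ eigenvalues, the source measures in all dimensions are moments of a
single measure.

\begin{lemma}[A common mixing measure]\label{lem:mixing}
For each $j$ there is a finite positive measure $\tau_j$ on $J_j\times[0,1]$
such that, for all $1\le n<N$ and all continuous $g$,
\[
 \int g\dd\sigma_n^{A_{j,N}}
 =n\binom Nn\int g(a)\,\theta^{n-1}(1-\theta)^{N-n-1}\,
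 \tau_j(\mathrm da,\mathrm d\theta).
\]
\end{lemma}

\begin{proof}
Write $\sigma_{n,N}=\sigma_n^{A_{j,N}}$.  Differentiate \eqref{eq:delete},
extract the coefficient of $u^{n-1}$, and use
Proposition~\ref{prop:derivative}.  For $1\le n\le N-2$ this gives
\[
 \sigma_{n,N-1}=\frac{N-n}{N}\,\sigma_{n,N}+\frac nN\,\sigma_{n+1,N}.
\]
Consequently, the positive measures
$\nu_{n-1,N-n-1}:=\sigma_{n,N}/\bigl(n\binom Nn\bigr)$ satisfy
\[
 \nu_{r,l}=\nu_{r+1,l}+\nu_{r,l+1},\qquad r,l\ge0.
\]
We finish with Hausdorff's moment argument.  For $L\ge r+l$, iteration gives
$\nu_{r,l}=\sum_i\binom{L-r-l}{i-r}\nu_{i,L-i}$.  In particular, the measures
\[
 \sum_{i=0}^L\binom Li\,\nu_{i,L-i}\otimes\delta_{i/L}
\]
on $J_j\times[0,1]$ all have the mass of $\nu_{0,0}$.  Let $\tau_j$ be a weak
limit point as $L\to\infty$.  Uniformly in $0\le i\le L$,
\[
 \binom{L-r-l}{i-r}\Big/\binom Li
 =\Bigl(\frac iL\Bigr)^r\Bigl(1-\frac iL\Bigr)^l+O_{r,l}(L^{-1}).
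\]
Hence $\int g\dd\nu_{r,l}=\int g(a)\theta^r(1-\theta)^l\dd\tau_j$.
\end{proof}

For a continuous function $h$ on $J_1\times J_2$ and $N\ge1$, set
\begin{equation}\label{eq:source}
 \mathcal S_N(h):=\frac1{N(N+1)^2}\sum_{n=1}^N\iint h(a,b)\,
 \sigma_n^{A_{1,N+1}}(\mathrm da)\,\sigma_{N+1-n}^{A_{2,N+1}}(\mathrm db).
\end{equation}

\begin{lemma}[Moment form of the source]\label{lem:moment}
If $h\ge0$, there is a finite positive measure $\omega$ on $[0,1]$ such that
$\mathcal S_N(h)=\int w^{N-1}\,\omega(\mathrm dw)$ for all $N\ge1$.
\end{lemma}

\begin{proof}
Insert Lemma~\ref{lem:mixing} in \eqref{eq:source}, with mixing variables
$\theta$ and $\theta'$.  Put $x=\theta(1-\theta')$ and $y=\theta'(1-\theta)$.
Since
\[
 n(N+1-n)\binom{N+1}{n}^2=(N+1)^2\binom N{n-1}\binom Nn,
\]
we obtain $\mathcal S_N(h)=\iint h\,K_N(x,y)\dd\tau_1\dd\tau_2$, where $K_N$ is
the Narayana polynomial
\[
 K_N(x,y)=\frac1N\sum_{i=0}^{N-1}\binom Ni\binom N{i+1}x^iy^{N-1-i}.
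\]
It has the familiar integral representation
\[
 K_N(x,y)=\frac1{2\pi}\int_0^{2\pi}
 \bigl|\sqrt y+\sqrt x\,\e^{\mathrm i\phi}\bigr|^{2(N-1)}(1-\cos2\phi)\dd\phi.
\]
Indeed, by the binomial theorem the coefficient of $x^iy^{N-1-i}$ on the right
is
\[
 \binom{N-1}i^2-\binom{N-1}{i-1}\binom{N-1}{i+1}
 =\frac1N\binom Ni\binom N{i+1}.
\]
The Cauchy--Schwarz inequality gives $\sqrt x+\sqrt y\le1$.  Thus
$w=|\sqrt y+\sqrt x\,\e^{\mathrm i\phi}|^2$ lies in $[0,1]$, and we take for
$\omega$ the image under $w$ of the positive measure
$(2\pi)^{-1}h\,(1-\cos2\phi)\dd\phi\dd\tau_1\dd\tau_2$.
\end{proof}

\begin{theorem}[Complete monotonicity]\label{thm:complete}
Let $k=2$, and let $f\in C^4(J)$ satisfy $f^{(4)}\ge0$.  There is a finite
positive measure $\omega_f$ on $[0,1)$ such that
\[
 C_f(N)-m_f=\int w^{N-1}\,\omega_f(\mathrm dw),\qquad N\ge1.
\]
Consequently, $\sum_{i=0}^r(-1)^i\binom riC_f(N+i)\ge0$ for all $N,r\ge1$.
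\end{theorem}

\begin{proof}
Proposition~\ref{prop:exact} in size $N+1$, with $R=0$, and
\eqref{eq:same-law} give $\Gamma_{N,f}=\mathcal S_N(h)$ for
$h(a,b)=f^{(4)}(a+b)$.  Let $\omega$ be the measure from
Lemma~\ref{lem:moment}.  The decrements are summable, so $\omega$ has no atom
at $1$ and $\omega_f(\mathrm dw):=\omega(\mathrm dw)/(1-w)$ is finite.  Summing
the decrements gives the representation.  The alternating sum equals
$\int w^{N-1}(1-w)^r\,\omega_f(\mathrm dw)$.
\end{proof}

\section{Products and average singular values}\label{sec:product}

\subsection{The multiplicative decrement}
Let $k=2$ and $J_1,J_2\subset(0,\infty)$.  The matrix
\[
 Y_N:=A_{1,N}^{1/2}A_{2,N}A_{1,N}^{1/2}
\]
has its spectrum in the interval $J^\times=J_1J_2$.  Put
$C_f^\times(N)=\E[\tr f(Y_N)]$.  By asymptotic freeness, this converges to
$m_f^\times:=\int f\dd(\mu_1\boxtimes\mu_2)$.  The role of the fourth
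derivative is now played by
\[
 \mathcal Lf(x):=x^{-1}\bigl(x^3f''(x)\bigr)''.
\]

\begin{theorem}[Monotonicity for two positive factors]\label{thm:product}
For every $N\ge1$ there is a finite positive measure $\kappa_N^\times$ on
$J^\times$ such that
\[
 C_f^\times(N)-C_f^\times(N+1)=\int\mathcal Lf\dd\kappa_N^\times,
 \qquad f\in C^4(J^\times).
\]
This measure is nonzero if neither $\mu_1$ nor $\mu_2$ is a point mass.  If
$\mathcal Lf\ge0$ on $J^\times$, then $C_f^\times(N)$ is nonincreasing, and
$C_f^\times(N)-m_f^\times$ is the moment sequence of a positive measure on
$[0,1)$, as in Theorem~\ref{thm:complete}.
\end{theorem}

\begin{proof}
\smallskip\noindent\emph{Logarithmic test functions.}
Let $f_z(x)=\log(1+zx)$ with $z>0$.  Factoring the determinant gives
\[
 C_{f_z}^\times(N)=\int\log a\,\mu_1(\mathrm da)
 +\E\bigl[\tr\log(A_{1,N}^{-1}+zA_{2,N})\bigr].
\]
The first term does not depend on $N$, and the second is an instance of the
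additive model.  Let $\widetilde{\mathcal S}_N$ denote \eqref{eq:source} with
$A_{1,N+1}$ replaced by its inverse.  By \eqref{eq:sigma}, the measure
$\sigma_n^{zB}$ is $z^2$ times the image of $\sigma_n^B$ under $b\mapsto zb$.
Proposition~\ref{prop:exact}, applied to the logarithm, therefore yields
\[
 C_{f_z}^\times(N)-C_{f_z}^\times(N+1)
 =\widetilde{\mathcal S}_N\Bigl(-\frac{6z^2}{(a+zb)^4}\Bigr).
\]
Direct differentiation gives $\mathcal Lf_z(x)=-6z^2/(1+zx)^4$.  Thus
\begin{equation}\label{eq:product}
 C_f^\times(N)-C_f^\times(N+1)
 =\widetilde{\mathcal S}_N\bigl(a^{-4}(\mathcal Lf)(b/a)\bigr)
\end{equation}
holds for $f=f_z$.

\smallskip\noindent\emph{General test functions.}
In \eqref{eq:product} we have $1/a\in J_1$ and $b\in J_2$, so
$b/a\in J^\times$.  Both sides are continuous linear functionals on
$C^4(J^\times)$, and both vanish on constants.  For small $z$ the series
$f_z=\sum_{d\ge1}(-1)^{d-1}z^dx^d/d$ converges in that space.  Comparing powers
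of $z$ proves \eqref{eq:product} for polynomials, and hence for every
$f\in C^4(J^\times)$.

This identity defines $\kappa_N^\times$.  By \eqref{eq:mass}, the measure is
nonzero when both laws are nondegenerate.  If $\mathcal Lf\ge0$,
Lemma~\ref{lem:moment} applies to the right-hand side of \eqref{eq:product},
and we sum the decrements as in the proof of Theorem~\ref{thm:complete}.
\end{proof}

\subsection{Fractional moments of the product}

\begin{corollary}[Multiplicative sign diagram]
Suppose that $\mu_1$ and $\mu_2$ have compact support in $(0,\infty)$ and are
not point masses.  Then $N\mapsto\E[\tr Y_N^s]$ is strictly increasing for
$0<|s|<1$, strictly decreasing for $|s|>1$, and constant for
$s\in\{-1,0,1\}$.  In particular, the expected average singular value of
$A_{2,N}^{1/2}A_{1,N}^{1/2}$ increases strictly to
$\int\sqrt x\dd(\mu_1\boxtimes\mu_2)$.
\end{corollary}

\begin{proof}
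Use Theorem~\ref{thm:product} and $\mathcal Lx^s=s^2(s^2-1)x^{s-2}$.  The last
assertion is the case $s=1/2$.
\end{proof}

\section{Conclusion}

The second difference of a mean linear statistic along the corners of an
invariant matrix is the integral of $f''$ against a positive measure.  For the
inverse LUE this identity closes on power functions and gives the known moment
recurrence.  For a sum of independent invariant matrices, convolutions of two
measures of this type give the exact effect of deleting an eigenvalue from each
summand.

With Haar unitary eigenvectors and bounded i.i.d.\ eigenvalues, it follows that
the passage from classical to free additive convolution is monotone at every
step on four-convex functions.  This class is optimal among $C^4$ functions,
and the error is given exactly in mean value form.  For two positive factors
the multiplicative convolution behaves in the same way, with $\mathcal L$ in
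place of the fourth derivative.

The argument depends on the Schur expansion for the unitary group, and it does
not cover orthogonal or symplectic rotations.  We have also not settled
complete monotonicity for three or more summands, or monotonicity for products
of three or more factors.  For repeated deterministic spectra,
Remark~\ref{rem:frozen} shows that any monotonicity statement must take a
different form.

\begin{thebibliography}{99}

\bibitem{AbreuPatil}
L.~D. Abreu and P.~Patil, \emph{Non-asymptotic bounds for the average singular
value of a complex Gaussian matrix}, arXiv:2609.07802 (2026).

\bibitem{ABBN}
S.~Artstein, K.~Ball, F.~Barthe and A.~Naor, \emph{Solution of Shannon's
problem on the monotonicity of entropy}, J. Amer. Math. Soc. \textbf{17}
(2004), 975--982.

\bibitem{BKS}
A.~S. Bandeira, C.~Kennedy and A.~Singer, \emph{Approximating the little
Grothendieck problem over the orthogonal and unitary groups}, Math. Program.
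\textbf{160} (2016), 433--475.

\bibitem{BaslingkerDan}
J.~Baslingker and B.~Dan, \emph{On the monotonicity of average singular values
of complex Gaussian random matrices}, arXiv:2608.27532 (2026).

\bibitem{CundenEtAl}
F.~D. Cunden, F.~Mezzadri, N.~O'Connell and N.~Simm, \emph{Moments of random
matrices and hypergeometric orthogonal polynomials}, Comm. Math. Phys.
\textbf{369} (2019), 1091--1145.

\bibitem{Heinavaara}
O.~Hein\"avaara, \emph{Convolution comparison measures}, preprint (2026).

\bibitem{HutnikI}
O.~Hutn\'ik, \emph{Dimension monotonicity in Laguerre ensembles I: Fractional
moments and shape transitions in the unitary case}, arXiv:2608.12147 (2026).

\bibitem{HutnikII}
O.~Hutn\'ik, \emph{Dimension monotonicity in Laguerre ensembles II: Average
singular values and the rectangularity transition in the orthogonal case},
arXiv:2608.12151 (2026).

\bibitem{ItzyksonZuber}
C.~Itzykson and J.-B. Zuber, \emph{The planar approximation. II}, J. Math.
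Phys. \textbf{21} (1980), 411--421.

\bibitem{KumarMeka}
R.~Kumar and R.~Meka, \emph{A non-commutative binomial theorem, extensions,
and applications}, arXiv:2611.33774 (2026).

\bibitem{LacroixZuber}
S.~Lacroix and J.-B. Zuber, \emph{Finite $N$ precursors of the free
cumulants}, arXiv:2508.21483 (2025).

\bibitem{Macdonald}
I.~G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed.,
Oxford University Press, 1995.

\bibitem{MingoSpeicher}
J.~A. Mingo and R.~Speicher, \emph{Free Probability and Random Matrices},
Fields Institute Monographs, vol.~35, Springer, 2017.

\bibitem{Stanley}
R.~P. Stanley, \emph{Two enumerative results on cycles of permutations},
European J. Combin. \textbf{32} (2011), 937--943.

\bibitem{Voiculescu}
D.~Voiculescu, \emph{Limit laws for random matrices and free products},
Invent. Math. \textbf{104} (1991), 201--220.

\bibitem{Zagier}
D.~Zagier, \emph{On the distribution of the number of cycles of elements in
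symmetric groups}, Nieuw Arch. Wisk. (4) \textbf{13} (1995), 489--495.

\end{thebibliography}

\end{document}
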